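\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\CPM}{\mathcal{C}_{\mathrm{PM}}}
\newcommand{\CB}{\mathcal{C}_{\mathrm{bin}}}
\newcommand{\CRS}{\mathcal{C}_{\mathrm{RS}}}

\begin{document}
\title{On the Storage Needed to Make Data-Read Proportional to Download}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codes that recover a storage node with a small download often require the helping nodes to read much more than they send. We ask how much additional storage is needed to keep the read within a constant factor of the download. Each node may re-encode its own share of many stripes, the download may not increase, and the positions that are read may not depend on the stored data.

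We prove that all storage codes, linear or not, can be re-encoded to store at most $\sigma$ times as much and to read at most $c$ times their download if and only if $1/\sigma+1/c\leq 1$. The converse covers non-linear re-encodings. As one consequence, an $\epsilon$ fraction of extra storage allows a full-length Reed--Solomon code of rate at most $1/2$ in characteristic two to be repaired by downloading one bit and reading at most $1+1/\epsilon$ bits per helper and stripe, whatever its length. For the Vandermonde product-matrix minimum bandwidth code, we also find the exact storage--read tradeoff for all $2\leq k\leq d<n$, among re-encodings that are linear over the field of the code.
\end{abstract}

\section{Introduction}
A file is stored on $n$ nodes, each of which holds $\alpha$ symbols of a finite field $\F_q$. When a node fails, or is too busy to serve a request, its data is recovered exactly from $d$ other nodes, called helpers. Each helper reads $\beta_R$ of its symbols, computes $\beta_D$ symbols from them, and passes these on. By a \textit{storage code} we mean an encoding of the file, a list of permitted sets of helpers for each node, and the functions used in recovery. The encoding and the functions need not be linear. In a regenerating code~\cite{dimakis}, any $k$ nodes determine the file and every set of $d$ other nodes is permitted.

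The read can be far larger than the download. In the product-matrix minimum bandwidth (MBR) code~\cite{pm}, a helper reads $d$ symbols in order to pass one. In the repair scheme of Guruswami and Wootters~\cite{gw} for Reed--Solomon codes, it reads about $\frac12\log n$ bits on average in order to pass one.\footnote{Logarithms are to base two, and $[m]=\{1,\ldots,m\}$.} Shah~\cite{shah} proved that some gap is unavoidable: no MBR code with $k\geq2$ and $d\neq n-1$ has $\beta_R=\beta_D$. He also showed that a change of basis inside a node closes the gap for $d$ of the nodes that it may have to help, and asked for better bounds on the read. Behind this lies a question about storage codes in general. Can a small download always be turned into a small read, and at what price?

We follow~\cite{shah} in changing only the way each node stores its own data, but allow the node some extra space and let it code across stripes. Let $L$ independent files, or \textit{stripes}, be stored with a given code. In a \textit{re-encoding}, each node replaces its $\alpha L$ symbols with an injective function of them that has at most $\alpha'L$ symbols. For every node and every permitted set of helpers, each helper reads at most $\beta_RL$ symbols and passes $\beta_DL$ symbols computed from them, where $\beta_D$ is that of the original code. The positions read may depend on the node being recovered and on the set of helpers, but not on the data. The storage and read overheads are
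\[
\sigma=\alpha'/\alpha \qquad\text{and}\qquad c=\beta_R/\beta_D~.
\]

Our main result is that overheads of at most $\sigma$ and $c$ can be attained for \textit{every} storage code if and only if
\begin{equation}
\frac1\sigma+\frac1c\leq1~.\label{eq:main}
\end{equation}
Thus an $\epsilon$ fraction of extra storage always brings the read within a factor $1+1/\epsilon$ of the download, whatever the code, its parameters and its field. In particular, this applies to every achievable point of the exact-repair storage--bandwidth tradeoff, with recovery from any $d$ helpers. The factor cannot be improved by non-linear re-encodings or by redesigning the recovery protocol. It is already best possible for long Reed--Solomon codes, if the helpers are to pass the bits prescribed in~\cite{gw}.

Condition~\eqref{eq:main} is a worst-case statement, approached as the parameters grow. For the product-matrix MBR code, which is the code modified in~\cite{shah}, we determine the answer at all finite parameters $2\leq k\leq d<n$. We take the usual Vandermonde encoding vectors and consider $\F_q$-linear re-encodings. The optimal tradeoff between $\alpha'$ and $\beta_R$ is then the polygonal line through the points
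\begin{equation}
\alpha'_w=d-1+\frac{n-d}{w},\quad
\beta_{R,w}=1+\frac{(d-1)(w-1)}{n-1}\label{eq:corners}
\end{equation}
for $w=1,\ldots,n-d$. At $w=1$ the read equals the download, and at $w=n-d$ there is no extra storage. For instance, when $n=41$ and $d=20$, ten percent more storage lowers the optimal read from $10.5$ to $3.85$ symbols per stripe.

A small example shows why coding across stripes helps. Suppose that a node holds $X$ in one stripe and $X'$ in another, and must be able to evaluate either $f$ or $g$ on both. It stores the one extra symbol $f(X')+g(X)$. Reading $X$ and this symbol gives $f(X)$ and $f(X')$, while reading $X'$ and the same symbol gives $g(X')$ and $g(X)$. The stripes that are read in full play the role of the cache in coded caching~\cite{mn}. Our constructions use many stripes. For overheads strictly inside~\eqref{eq:main}, a number quasi-polynomial in $\alpha$ and in the number of functions a helper must evaluate is enough.

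Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:imp} proves the two impossibility results, and Section~\ref{sec:codes} gives the re-encodings that match them. Section~\ref{sec:conc} concludes.

\section{Related Literature}\label{sec:lit}
Most work on the read designs codes for which $\beta_R=\beta_D$, a property known as repair-by-transfer. When $d=n-1$, such codes exist at the MBR point~\cite{rbt}, at interior points~\cite{layered,johnson}, and along the whole tradeoff for functional repair~\cite{gao}. At the minimum storage point they exist for all $d$~\cite{yebarg}, and the transformation of~\cite{ltt} gives optimal read to selected nodes of an MDS code. For full-length Reed--Solomon codes, Dau, Duursma and Chu~\cite{ddc} showed that the known bandwidth-optimal schemes read as much as the entire file. Liu and Zhang~\cite{liu} give further bounds, and schemes that exchange some download for read. These works on Reed--Solomon codes use one stripe and no extra storage.

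The closest model to ours is that of Zhang, Yaakobi, Etzion and Schwartz~\cite{zyes}, who add redundancy inside a server so that any linear combination of its contents can be computed with fewer accesses. A real-valued version is studied in~\cite{rrt}. These schemes apply a covering code to each stripe separately, and with a constant storage overhead they read a constant fraction of the data. A lower bound on the product of extra storage and work, similar in form to~\eqref{eq:main}, was proved for private information retrieval by Beimel, Ishai and Malkin~\cite{bim}.

Several of our tools are borrowed. The cancellation in Section~\ref{sec:any} is that of Maddah-Ali and Niesen~\cite{mn}, and the simplest case of our arrangement of stripes is essentially the caching array of Yan \textit{et al.}~\cite{yan}. Replacing its coordinates by nearly disjoint sets is an idea from the induced matchings of~\cite{fischer,gkk}; the connection between induced matchings and caching appears in~\cite{std}. The indexing by subsets in Section~\ref{sec:pmcode} follows~\cite{mn,layered}. The first impossibility proof builds on the chain-rule proof of Shearer's inequality~\cite{shearer}. The second counts the zeros of a determinant with multiplicity, as is done for subspace designs in~\cite{gk}.

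\section{Impossibility of Smaller Overheads}\label{sec:imp}
The lower bounds concern the following three codes, all of which have $\beta_D=1$. The stripes are uniformly distributed, and entropy is measured in $q$-ary symbols.

\textit{The product-matrix code $\CPM$}~\cite{pm}. Let $2\leq k\leq d<n\leq q$, and let $x_1,\ldots,x_n\in\F_q$ be distinct. Put $\bpsi(z)=(1,z,\ldots,z^{d-1})^T$ and $\bpsi_i=\bpsi(x_i)$. The file is a symmetric $(d\times d)$ matrix $M$ whose lower right $((d-k)\times(d-k))$ block is zero. Node $j$ stores $\bpsi_j^TM$, so that $\alpha=d$, and it helps node $i$ by passing $\bpsi_j^TM\bpsi_i$. Any $d$ helpers suffice for recovery, and any $k$ nodes determine the file.

\textit{Its binary variant $\CB$.} Here $M$ is any symmetric $(d\times d)$ matrix over $\F_2$ with $d\geq2$, and the $\bpsi_i$ are all $n=2^d-1$ nonzero vectors. Storage and recovery are as above. A set of $d$ helpers is permitted when their vectors are linearly independent.

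\textit{The Reed--Solomon code $\CRS$.} The file is a polynomial $f$ of degree less than $k$ over the field $\{x_1,\ldots,x_n\}$ of order $n=2^\alpha$, where $1\leq k\leq n/2$. Node $j$ stores $f(x_j)$ as $\alpha$ bits, so $q=2$. By~\cite{gw}, $f(x_i)$ is determined by the $n-1$ bits $\mathrm{Tr}\big(f(x_j)/(x_j-x_i)\big)$, $j\neq i$, where $\mathrm{Tr}$ is the trace to $\F_2$. As $i$ varies, node $j$ is asked for every nonzero linear combination of its bits.

For the first two codes, nothing is gained by changing the protocol. The argument is a standard one for MBR codes~\cite{rbt}.

\begin{lem}\label{lem:forced}
In any re-encoding of $\CPM$ or $\CB$, the symbols that node $j$ reads when helping node $i$ determine $\bpsi_j^TM\bpsi_i$ in every stripe.
\end{lem}
\begin{IEEEproof}
Let $W_i$ and $W_j$ be the contents of the two nodes, and let $V$ consist of the $L$ symbols in question. For $\CB$, put $k=d$ in this proof. Nodes $i$ and $j$, in either order, begin a list of $k$ nodes that have independent vectors and determine the file. Since $M$ is symmetric, the first $u$ nodes of the list know $u$ independent combinations of the symbols of the next node in each stripe. That node therefore adds at most $(d-u)L$ to the entropy. The file has entropy $\sum_{u=0}^{k-1}(d-u)L$, so all these bounds are tight. Hence $H(W_i)=H(W_j)=dL$ and $I(W_i;W_j)=L$. As $V$ has entropy $L$ and is a function of either node, $I(W_i;W_j|V)=0$.

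The $dL$ symbols passed by the helpers determine $W_i$. They are consequently independent, uniform, and functions of $W_i$. The message of node $j$ is thus a function of $W_i$ and also of $W_j$, which makes it a function of $V$. It has the same entropy as $V$, and so determines $V$.
\end{IEEEproof}

We shall twice use summation by parts in the following form. If $0\leq\theta_1\leq\cdots\leq\theta_S$, then
\begin{equation}
\sum_{y>u}b_y\leq0\ \text{ for all }0\leq u<S
\ \Longrightarrow\ \sum_{y=1}^S\theta_yb_y\leq0~.\label{eq:abel}
\end{equation}

\subsection{Arbitrary re-encodings}
\begin{thm}\label{thm:general}
Consider any re-encoding of $\CB$, or any re-encoding of $\CRS$ in which the helpers pass the same bits as before. If its overheads are at most $\sigma$ and $c$, then for any number of stripes,
\[
\Big(\frac1\sigma+\frac1c\Big)^{-1}\geq1-\frac{2r+2}{\alpha},
\qquad r=\lceil\log(\sigma\alpha^2+1)\rceil~.
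\]
Hence a pair $(\sigma,c)$ that violates~\eqref{eq:main} is unattainable once $\alpha$ is large.
\end{thm}
\begin{IEEEproof}
The argument has three steps. We first show that the stored bits, taken one at a time, reveal little about a typical message. We then compare this with the amount that a helper must learn from its least frequently read bits. The last step combines the resulting inequalities. We may assume $r\leq\alpha$, since the claim is otherwise trivial.

Fix a node. Its original content is a uniform binary $(L\times\alpha)$ matrix $X$, and it now stores bits $Y_1,\ldots,Y_S$ with $S\leq\sigma\alpha L$. For each nonzero $v\in\F_2^\alpha$ there is a set $R_v$ of at most $cL$ positions whose bits determine $Xv$. For $\CB$ this follows from Lemma~\ref{lem:forced}, with one exception, the vector of the node itself. That vector is a sum of two others, and we assign to it the union of their sets. From now on $v$ is a uniformly random nonzero vector, so that
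\[
\E|R_v|\leq c'L,\qquad c'=c/(1-2^{-\alpha})~.
\]
Let $\lambda_y=\alpha\Pr[y\in R_v]$, and order the positions so that $\lambda_1\geq\cdots\geq\lambda_S$. For each position $y$ and each fixed value of $v$, define
\[
h_y=H(Y_y|Y_{<y}),\qquad g_y(v)=I(Y_y;Xv|Y_{<y})~.
\]
Both lie in $[0,1]$, and $\sum_yh_y=\alpha L$.

\textit{Step 1.} Put $\kappa=1/(\sigma\alpha^2)$. Let $\gamma_y$ be the largest number with $\Pr[g_y(v)\geq\gamma_y]\geq\kappa$. Then $\Pr[g_y(v)>\gamma_y]<\kappa$.

Take a uniformly random injective linear map $\F_2^r\to\F_2^\alpha$ with image $U$. Let $Z$ count the nonzero $v\in U$ with $g_y(v)\geq\gamma_y$. We have $\E Z\geq(2^r-1)\kappa\geq1$. Two distinct nonzero vectors are mapped to a uniform pair of distinct nonzero vectors, so $\E Z^2\leq\E Z+(\E Z)^2$. Therefore $\Pr[Z>0]\geq(\E Z)^2/\E Z^2\geq1/2$.

For fixed $U$, the collection $X_U=(Xv)_{v\in U}$ has entropy $rL$, and the chain rule gives
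\[
rL\geq\sum_yI(Y_y;X_U|Y_{<y})\geq\sum_y\max_{0\neq v\in U}g_y(v)~.
\]
Averaging over $U$, we obtain
\begin{equation}
\sum_y\gamma_y\leq2rL~.\label{eq:gamma}
\end{equation}

\textit{Step 2.} Fix $0\leq u<S$. For a fixed $v$, let $R$ be the set of positions in $R_v$ that exceed $u$. Since $Y_R$ and $Y_{\leq u}$ together determine $Xv$,
\begin{align}
H(Xv|Y_{\leq u})&=H(Y_R|Y_{\leq u})-H(Y_R|Y_{\leq u},Xv)\nonumber\\
&\leq\sum_{y\in R}\big(1-H(Y_y|Y_{<y},Xv)\big)\nonumber\\
&=\sum_{y\in R}\big(1-h_y+g_y(v)\big)~.\label{eq:onev}
\end{align}
The products of $X$ with the vectors of any basis determine $X$. Subadditivity, averaged over a random basis, thus shows that the mean of the left side of~\eqref{eq:onev} is at least
\[
\frac1\alpha H(X|Y_{\leq u})=\frac1\alpha\sum_{y>u}h_y~.
\]
On the right side, the mean of $g_y(v)\mathbf{1}\{y\in R_v\}$ is at most $\lambda_y\gamma_y/\alpha+\kappa$. It follows that
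\begin{equation}
\sum_{y>u}\big((1+\lambda_y)h_y-\lambda_y-\lambda_y\gamma_y-\alpha\kappa\big)\leq0~.\label{eq:tail}
\end{equation}

\textit{Step 3.} Apply~\eqref{eq:abel} to~\eqref{eq:tail} with $\theta_y=1/(1+\lambda_y)$. By~\eqref{eq:gamma} and the inequality $\alpha\kappa S\leq L$,
\[
\alpha L=\sum_yh_y\leq\sum_y\frac{\lambda_y}{1+\lambda_y}+(2r+1)L~.
\]
Let $\Lambda=\sum_y\lambda_y\leq c'\alpha L$. Concavity gives
\[
\sum_y\frac{\lambda_y}{1+\lambda_y}\leq\frac{S\Lambda}{S+\Lambda}
\leq\frac{\sigma c'}{\sigma+c'}\,\alpha L
\leq\frac{\alpha L}{1-2^{-\alpha}}\cdot\frac{\sigma c}{\sigma+c}~.
\]
Hence $\sigma c/(\sigma+c)\geq(1-2^{-\alpha})(1-(2r+1)/\alpha)$. The theorem follows because $2^{-\alpha}\leq1/\alpha$.
\end{IEEEproof}

A count shows that coding across stripes is also necessary. In the setting above for $\CRS$, the vectors $v$ for which a given set of at most $cL$ bits determines $Xv$ form a subspace of dimension at most $c$. When $c\leq\sigma\alpha$ there are at most $(e\sigma\alpha/c)^{cL}$ such sets, so $2^\alpha-1\leq2^c(e\sigma\alpha/c)^{cL}$. Constant overheads therefore require $L=\Omega(\alpha/\log\alpha)$.

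\subsection{Linear re-encodings of the product-matrix code}
Step 1 above relied on there being many messages of small joint entropy. This fails for $\CPM$, where any $d$ messages of a helper are independent. We use instead the fact that the messages are values of a polynomial of low degree.

\begin{thm}\label{thm:pm}
In any $\F_q$-linear re-encoding of $\CPM$, with any number of stripes, the pair $(\alpha',\beta_R)$ is coordinatewise at least some point of the polygonal line through the points~\eqref{eq:corners}.
\end{thm}
\begin{IEEEproof}
We select stored symbols that form a basis modulo the message for an indeterminate evaluation point. A degree count shows that they nearly form a basis at the actual points too, which forces the other symbols to be read often. Summation by parts then gives both coordinates of the bound.

Fix a node, say node $n$, with original content $X\in\F_q^{L\times d}$. Identify the linear forms in $X$ with the vectors of $A=\F_q^{dL}$, and let $a_1,\ldots,a_S\in A$ be the stored symbols. The entries of $X\bpsi(z)$ correspond to the columns of the $(dL\times L)$ matrix $P(z)=\bpsi(z)\otimes I_L$. For each $i\in[n-1]$, choose a set of helpers that contains node $n$, and let $R_i$ be the set of positions it reads. The matrix $X$ is uniform and the re-encoding is linear, so by Lemma~\ref{lem:forced} the columns of $P(x_i)$ lie in the span of $\{a_y:y\in R_i\}$.

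Let $w_y$ be the number of sets $R_i$ that contain $y$. Discard the symbols with $w_y=0$, let $S$ now count the rest, and order them so that $w_1\geq\cdots\geq w_S$. The columns of any $d$ of the matrices $P(x_i)$ span $A$. Hence the $a_y$ span $A$, and $\alpha'\geq d$.

\textit{Step 1.} Work over the field $\F_q(z)$. Let $J$ be the set of positions $y$ for which $a_y$ is outside the span of $a_1,\ldots,a_{y-1}$ and the columns of $P(z)$. As $P(z)$ has rank $L$, we have $|J|=(d-1)L$.

Fix $0\leq u<S$, and put $J_u=\{y\in J:y>u\}$. Let $\bar A$ be the quotient of $A$ by the span of $a_1,\ldots,a_u$, and denote images in it by a bar. Let $h=\dim\bar A$, and let $g$ be the rank of $\bar P(z)$ over $\F_q(z)$. By the choice of $J$, the vectors $\bar a_y$ with $y\in J_u$, together with $g$ independent columns of $\bar P(z)$, form a basis. Thus $|J_u|=h-g$. Each $\bar P(x_i)$ has rank at most $g$, and $d$ of them span $\bar A$. So $h\leq dg$, that is,
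\begin{equation}
|J_u|\leq(d-1)g~.\label{eq:Ju}
\end{equation}

\textit{Step 2.} Write the basis just found as the columns of an $(h\times h)$ matrix $D(z)$, using a fixed $\F_q$-basis of $\bar A$. Its determinant is a nonzero polynomial of degree at most $(d-1)g$. Let $\delta_i=h-\operatorname{rank}D(x_i)$. After constant column operations, $\delta_i$ columns vanish at $x_i$, so $(z-x_i)^{\delta_i}$ divides the determinant. Consequently $\sum_i\delta_i\leq(d-1)g$.

The span of $\{\bar a_y:y\in R_i,\ y>u\}$ contains $g+|R_i\cap J_u|$ columns of $D(x_i)$, namely those taken from $\bar P(x_i)$ and those indexed by $R_i\cap J_u$. These columns have rank at least $g+|R_i\cap J_u|-\delta_i$. Hence $R_i$ has at least $g-\delta_i$ positions that exceed $u$ and lie outside $J$. Summing over the $n-1$ values of $i$ and using~\eqref{eq:Ju},
\begin{equation}
\sum_{y>u,\;y\notin J}w_y\ \geq\ (n-d)g\ \geq\ \frac{n-d}{d-1}\,|J_u|~.\label{eq:pmtail}
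\end{equation}

\textit{Step 3.} Let $b_y=(n-d)/(d-1)$ for $y\in J$, and $b_y=-w_y$ otherwise. By~\eqref{eq:pmtail} we may apply~\eqref{eq:abel}, once with $\theta_y=1/w_y$ and once with $\theta_y=1$. This gives
\[
S-|J|\geq\frac{n-d}{d-1}\sum_{y\in J}\frac1{w_y},\qquad
\sum_{y\notin J}w_y\geq(n-d)L~.
\]
Let $\mathsf{w}$ be the value of $w_y$ at a uniformly random $y\in J$. Since $S\leq\alpha'L$ and $\sum_yw_y\leq(n-1)\beta_RL$,
\begin{align}
\alpha'&\geq d-1+(n-d)\,\E[1/\mathsf{w}]~,\label{eq:s}\\
(n-1)\beta_R&\geq n-d+(d-1)\,\E[\mathsf{w}]~.\label{eq:rho}
\end{align}
The piecewise linear interpolation of $1/w$ between the positive integers is convex. If $\E[\mathsf{w}]\leq n-d$, Jensen's inequality therefore shows that $(\alpha',\beta_R)$ is at least the point of the polygonal line with parameter $\E[\mathsf{w}]$. Otherwise $\beta_R\geq\beta_{R,n-d}$ by~\eqref{eq:rho}, and $\alpha'\geq d=\alpha'_{n-d}$.
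\end{IEEEproof}

Since $\E[\mathsf{w}]\,\E[1/\mathsf{w}]\geq1$, inequalities~\eqref{eq:s} and~\eqref{eq:rho} also give
\[
\Big(\sigma-1+\frac1d\Big)\Big(c-\frac{n-d}{n-1}\Big)\geq\frac{d-1}{d}\cdot\frac{n-d}{n-1}~.
\]
When $d\to\infty$ and $d/n\to0$, this becomes $(\sigma-1)(c-1)\geq1$, which is~\eqref{eq:main}. For linear re-encodings, then, the product-matrix code is itself a worst case.

\section{Re-encodings that Meet the Bounds}\label{sec:codes}
\subsection{An explicit re-encoding for every code}\label{sec:any}
Each symbol that a node passes is the value of some function $\F_q^\alpha\to\F_q$ of its content. Let $N$ bound the number of such functions used by any one node. If the data passed does not depend on the identities of the other helpers, one can take $N=(n-1)\beta_D$.

\begin{thm}\label{thm:any}
Let $\epsilon>0$. Every storage code has re-encodings with $\sigma\leq1+\epsilon$ in which the original symbols remain stored, the helpers pass the same data as before, and the following bounds hold.

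(a) One has $c\leq1+1/\epsilon$ and $L=(\lfloor\epsilon\alpha\rfloor+1)^N$.

(b) For $0<\eta\leq1$ and $N,\alpha\geq2$, another has $c\leq1+(1+\eta)/\epsilon$ and
\[
\log L=O\big(\log N\cdot\log^3\alpha\cdot\log\log(N\alpha)\big)~,
\]
where the implied constant depends only on $\epsilon$ and $\eta$.
\end{thm}
\begin{IEEEproof}
We describe one construction, check its recovery procedure, and then choose its parameters in two ways. Fix a node, and let its functions be $f_1,\ldots,f_N$.

\textit{Construction.} Take positive integers $t_1,\ldots,t_b$ with product $t$. Take also sets $T_1,\ldots,T_N\subseteq[m]$ of size $r\geq1$, any two of which share at most $a$ elements. Index the stripes by
\[
\Omega=\mathbb{Z}_{rt_1}^m\times\cdots\times\mathbb{Z}_{rt_b}^m~,
\]
and let $X_\omega\in\F_q^\alpha$ be the content of the node in stripe $\omega$. For $i\in[N]$ and $\ell\in[b]$, define
\[
\phi_{i,\ell}(\omega)=\sum_{u\in T_i}\omega_{\ell,u}\ \bmod rt_\ell\ \in\{0,\ldots,rt_\ell-1\}~,
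\]
and put
\begin{align*}
A_i&=\{\omega:\phi_{i,\ell}(\omega)<r\text{ for all }\ell\}~,\\
C_i&=\{\omega:\phi_{i,\ell}(\omega)<r+at_\ell\text{ for all }\ell\}~.
\end{align*}
A \textit{shift} is an integer vector $s=(s_1,\ldots,s_b)$ with $0\leq s_\ell<t_\ell$. Let $\omega\oplus_is$ be obtained by adding $s_\ell$ to $\omega_{\ell,u}$ for all $\ell$ and all $u\in T_i$. Modulo $rt_\ell$, this operation adds $rs_\ell$ to $\phi_{i,\ell}$, and adds between $0$ and $as_\ell$ to $\phi_{i',\ell}$ for each $i'\neq i$.

The node keeps every $X_\omega$. For each $\omega\in\Omega$ and each nonzero shift $s$, it also stores the symbol
\[
p(\omega,s)=\sum_{i:\ \omega\in A_i}f_i\big(X_{\omega\oplus_is}\big)~.
\]
Thus $\alpha'=\alpha+t-1$.

\textit{Recovery.} To evaluate $f_i$ on all stripes, the node reads $X_\omega$ for $\omega\in C_i$, and $p(\omega,s)$ for $\omega\in A_i$ and $s\neq0$. Any stripe $\omega'$ can be written as $\omega\oplus_is$ with $\omega\in A_i$, by taking $s_\ell=\lfloor\phi_{i,\ell}(\omega')/r\rfloor$. If $s=0$, then $X_{\omega'}$ has been read. Otherwise $f_i(X_{\omega'})$ is a term of $p(\omega,s)$. Every other term comes from a stripe $\omega\oplus_{i'}s$ with $i'\neq i$. Such a stripe lies in $C_i$ and has been read in full, so its term can be computed and subtracted.

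For uniform $\omega$, the values $\phi_{i,1}(\omega),\ldots,\phi_{i,b}(\omega)$ are independent and uniform. The number of symbols read per stripe is therefore at most
\begin{equation}
\frac{t-1}{t}+\frac{\alpha}{t}\prod_{\ell=1}^b\Big(1+\frac{at_\ell}{r}\Big)~.\label{eq:read}
\end{equation}
A helper does this for each of the $\beta_D$ symbols of its message, so~\eqref{eq:read} bounds $c$. The replacement node recovers its original symbols as before, and computes its own extra symbols from them.

\textit{Parameters for (a).} Let $t_0=\lfloor\epsilon\alpha\rfloor+1$. Take $b=1$, $t=t_0$, $m=N$ and $T_i=\{i\}$, so that $r=1$ and $a=0$. Then $t-1\leq\epsilon\alpha<t$, and~\eqref{eq:read} is less than $1+1/\epsilon$.

\textit{Parameters for (b).} Let $K=\lceil4/\eta\rceil$. If $t_0\leq2K$, take $b=1$ and $t_1=t_0$. Otherwise choose $b$ with $K\leq t_0/2^{b-1}<2K$, and take $t_1=\lfloor t_0/2^{b-1}\rfloor$ and $t_2=\cdots=t_b=2$. In both cases $t\leq t_0\leq(1+1/K)t$, so $\sigma\leq1+\epsilon$. Put
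\[
\tau=K\sum_\ell t_\ell,\qquad a=\lceil\log N\rceil,\qquad r=\tau a~.
\]
Consider words of length $r$ over an alphabet of size $6\tau$. The fraction of them that agree with a given word in at least $a$ places is at most $\binom ra(6\tau)^{-a}\leq(e/6)^a<1/N$. We can thus greedily pick $N$ words, any two of which agree in fewer than $a$ places. Let $T_i$ be the set of (position, letter) pairs of the $i$th word, so that $m=6\tau r$.

The product in~\eqref{eq:read} is now at most $e^{1/K}$, and $\alpha/t\leq(1+1/K)/\epsilon$. Hence $c\leq1+e^{2/K}/\epsilon\leq1+(1+\eta)/\epsilon$. Finally, $\log L=m(b\log r+\log t)$, and each of $b$, $\tau$ and $\log t$ is $O(\log\alpha)$. This gives the stated bound on $L$.
\end{IEEEproof}

Theorems~\ref{thm:general} and~\ref{thm:any}(a) together prove the characterization~\eqref{eq:main}. For $\CRS$ we have $\alpha=\log n$ and $N=n-1$. At rate $1/2$, the total read per stripe falls from $\frac n2\log n$ bits to at most $(1+1/\epsilon)(n-1)$ bits. By part (b), one comes within any fixed factor greater than one of this figure with $n^{O((\log\log n)^4)}$ stripes.

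\subsection{Optimal linear re-encodings of the product-matrix code}\label{sec:pmcode}
To meet Theorem~\ref{thm:pm} exactly, we no longer keep the original symbols. The node stores only combinations of its messages, and a helper solves for the interfering stripes along with the message it needs.

\begin{thm}\label{thm:pmcode}
For each $w\in[n-d]$, the code $\CPM$ has an $\F_q$-linear re-encoding with $L=w\binom{n-1}{w}$ stripes that attains the point $(\alpha'_w,\beta_{R,w})$ of~\eqref{eq:corners}.
\end{thm}
\begin{IEEEproof}
Fix a node and label the other nodes by $[N]$, where $N=n-1$. Put $m=N-w+1\geq d$ and $\nu=m+d(w-1)$. Since $L=m\binom{N}{w-1}$, the stripes can be divided into batches of $m$, one for each $(w-1)$-subset $Z$ of $[N]$. Let $X_Z\in\F_q^{m\times d}$ be the content of the node in batch $Z$. For each $w$-subset $T$ of $[N]$, form the vector
\[
u_T=\big(X_{T\setminus\{\ell\}}\,\bpsi_\ell\big)_{\ell\in T}\in\F_q^{wm}~.
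\]
The node stores $G_Tu_T$, where $G_T$ is a $(\nu\times wm)$ matrix to be chosen. To help node $i$, it reads the symbols of all sets $T$ that contain $i$. Per stripe, it stores $\nu/w=\alpha'_w$ symbols and reads $\nu/N=\beta_{R,w}$ symbols.

The symbols read for node $i$ are linear in two groups of unknowns: the vectors $X_Z\bpsi_i$ with $i\notin Z$, and the matrices $X_Z$ with $i\in Z$. Together these determine the whole message for node $i$. Their number of entries is
\[
m\binom{N-1}{w-1}+md\binom{N-1}{w-2}=\nu\binom{N-1}{w-1}~,
\]
which is the number of symbols read. Let $\Delta_i$ be the determinant of this square system, regarded as a polynomial in the entries of the matrices $G_T$.

To see that $\Delta_i\neq0$, we exhibit matrices that work for this one $i$. For each $Z$ containing $i$, number the $m$ elements of $[N]\setminus Z$ from $0$ to $m-1$. To the element numbered $j$, assign rows $j,\ldots,j+d-1$ (modulo $m$) of $X_Z$. For $T\ni i$, let $G_T$ select all $m$ entries of $X_{T\setminus\{i\}}\bpsi_i$. For each $\ell\in T\setminus\{i\}$, let it also select the $d$ entries of $X_{T\setminus\{\ell\}}\bpsi_\ell$ in the rows assigned to $\ell$. This makes $\nu$ entries. The unknowns of the first group are now read directly. Each row in the second group is read through its inner products with $d$ distinct vectors $\bpsi_\ell$, which are independent. The system is therefore invertible.

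An entry of $G_T$ occurs in the system for $i$ only if $i\in T$, and then linearly and in a single row. Hence the nonzero polynomial $\prod_i\Delta_i$ has degree at most $w<q$ in each variable, and it takes a nonzero value at some point over $\F_q$. These matrices $G_T$ serve all $i$ at once. The re-encoding is injective, because the messages for any $d$ nodes determine the original content.
\end{IEEEproof}

Dividing the stripes between two consecutive values of $w$ attains every rational point of the polygonal line. With Theorem~\ref{thm:pm}, this establishes the tradeoff~\eqref{eq:corners}.

\section{Conclusions}\label{sec:conc}
A small download can always be converted into a small read. By re-encoding each node across stripes, an $\epsilon$ fraction of extra storage keeps the read within $1+1/\epsilon$ times the download, and no smaller factor holds for all storage codes. For the Vandermonde product-matrix MBR code with $k\geq2$, the complete tradeoff under $\F_q$-linear re-encodings is given by~\eqref{eq:corners}.

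Three questions remain. Our lower bounds assume that the positions read do not depend on the data, and we do not know whether adaptive reading changes the constant. Theorem~\ref{thm:pm} does not cover re-encodings that are non-linear, or linear only over a subfield. Finally, for Reed--Solomon codes with the messages of~\cite{gw}, the number of stripes needed for fixed overheads strictly inside~\eqref{eq:main} is known only to lie between $\Omega(\log n/\log\log n)$ and $n^{O((\log\log n)^4)}$. A construction near the lower end would matter in practice.

\end{document}
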